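# A Short Proof That Coded Feedback Finds a Minimum Cut — A Fixed-Cut Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the correctness theorem for the coded-feedback min-cut algorithm of Wang and Lin. Consider an acyclic unit-capacity network with edge set $E$, random linear coding over a finite field $\mathbb F$, and a generation size no smaller than the min-cut value. The theorem states that the algorithm returns a minimum cut with probability at least $(1+|E|)(1-1/|\mathbb F|)^{|E|}-|E|$. The existing proof imports two results on edge deletion and follows the adaptive decisions of the algorithm through networks with duplicated paths. In contrast, we fix one minimum cut and compute the feedback that results from stopping there. Apart from elementary linear algebra and probability, the only result used without proof is Menger's theorem.

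## 1 Introduction

In this paper, we study why one forward pass and one backward pass of random linear network coding reveal a minimum cut. In the algorithm of Wang and Lin [1], the destination returns a random left inverse of its coding matrix. This *coded feedback* travels upstream through the transposed mixing matrices. An edge declares itself part of the cut when its forward and feedback vectors have inner product one, and its feedback is then suppressed. The main theorem of [1], Proposition 2 there, bounds from below the probability that these edges form a minimum cut. The resource allocation scheme of [1] rests on this guarantee.

The difficulty is that the algorithm is adaptive: each suppression changes the feedback upstream. The proof in [1], the only one known to us, starts from two properties of *unsuppressed* feedback taken from Wang's work [2, 3]. They relate the inner-product test to the loss of rank when an edge is deleted. To apply them after suppression, the proof duplicates paths, separating the "intercepted" and "non-intercepted" impact of an edge. It then identifies the output edges one at a time. A further uncrossing argument concerns the min-cut closest to the destination.

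In contrast, we write down a formula for the feedback on every edge and check that the algorithm follows it. Compared with [1], this gives three simplifications.

- Suppression takes place on a cut fixed in advance, so the feedback is a linear function of what the destination sends. No paths are duplicated.
- On each edge inside the destination side of the cut, this feedback is *uniformly distributed*, unless the forward code is unlucky. This replaces the analysis of edge deletions, and neither imported property is needed.
- The cut is chosen by inclusion-minimality alone, so no uncrossing or uniqueness argument is needed.

Several ingredients come from earlier work. From [1] we keep the idea of aiming at a min-cut nearest the destination, and the shape of the union bound. We also keep the square-matrix argument in equations (9)–(12) of [1], given there as intuition for cuts in which no edge can reach another. With suppression on a fixed cut, that restriction disappears. Lemma 1 is the standard random-coding bound of Ho et al. [5], proved by advancing along disjoint paths as in [6, 7]. The extra disjoint path in Step 3 is an edge version of an observation on closest cuts by Kratsch and Wahlström [8, Proposition 1]. Comparing an edge's transfer vector with the message space is familiar from network error correction (see [9]). A translation argument like the one in Step 3 is used by Pritchard and Thurimella [10, Proposition 2.5] to find small undirected cuts.

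## 2 System Model & The Algorithm

### 2.1 System Model

Let $G=(V,E)$ be a finite directed acyclic graph with unit-capacity edges, possibly parallel. The source $s$ has no incoming edges, and the destination $d\ne s$ has no outgoing edges. We write $\mathrm{In}(\cdot)$ and $\mathrm{Out}(\cdot)$ for the edges entering and leaving a node or a set of nodes. We write $e\to f$ when the head of $e$ is the tail of $f$.

A *cut* is an edge set meeting every path from $s$ to $d$. Let $k$ be the minimum size of a cut. We use the directed edge form of **Menger's theorem** [4]: in any finite directed graph, this minimum equals both

- the maximum number of edge-disjoint paths from $s$ to $d$, and
- the minimum of $|\mathrm{In}(U)|$ over node sets $U$ with $d\in U$ and $s\notin U$.

Coding is over a finite field $\mathbb F$, and we put $p=1-1/|\mathbb F|$. Each edge $e$ carries a forward vector $m_e$ and a feedback vector $q_e$. Both are row vectors in $\mathbb F^n$, where $n$ is the generation size. We assume $n\ge k$. This assumption is implicit in [1], whose proof begins by adding $n-k$ edges, and it cannot be dropped (see Section 4.1).

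### 2.2 The Coded-Feedback Algorithm

The following is the Main Algorithm of [1], written edge by edge. Empty sums are zero.

**§ The Wang–Lin Min-Cut Algorithm**

1. Choose a coefficient $\gamma_{fe}\in\mathbb F$ for every pair $e\to f$, and a vector $m_f\in\mathbb F^n$ for every $f\in\mathrm{Out}(s)$, all independently and uniformly.

2. In topological order, compute for $f\notin\mathrm{Out}(s)$
$$m_f=\sum_{e:\,e\to f}\gamma_{fe}\,m_e. \tag{1}$$

3. Let $M$ be the matrix with rows $m_e$, $e\in\mathrm{In}(d)$. Choose a matrix $M_*$ with $n-\operatorname{rank}M$ rows such that the rows of $M$ and $M_*$ together span $\mathbb F^n$. Choose $(Q,Q_*)$ uniformly among the solutions of
$$Q^{\mathrm T}M+Q_*^{\mathrm T}M_*=I_n. \tag{2}$$
The rows of $Q$ are the vectors $q_e$, $e\in\mathrm{In}(d)$.

4. In reverse topological order, compute for $e\notin\mathrm{In}(d)$
$$q_e=\sum_{f:\ e\to f,\ \ m_fq_f^{\mathrm T}\ne1}\gamma_{fe}\,q_f. \tag{3}$$

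5. **Return** $\{e\in E: m_eq_e^{\mathrm T}=1\}$.

*Remark:* Footnote 5 of [1] implements Line 3 by selecting $n$ independent rows of $\binom{M}{M_*}$. It draws the feedback for the other rows uniformly and solves (2) for the remaining $n$. Every choice of the free rows extends to exactly one solution, so the solution is uniform, as stated above. The rule for choosing $M_*$ plays no role in our proof.

### 2.3 Transfer Vectors

Consider any acyclic graph with destination $d$ and coefficients $\gamma_{fe}$. Its *transfer vectors* are the column vectors $x_e\in\mathbb F^{\mathrm{In}(d)}$ defined as follows. For $e\in\mathrm{In}(d)$, $x_e$ is the unit vector indexed by $e$. For every other edge,
$$x_e=\sum_{f:\,e\to f}\gamma_{fe}\,x_f. \tag{4}$$
Equivalently, the entry of $x_e$ indexed by $g$ is the sum, over all paths with first edge $e$ and last edge $g$, of the product of the coefficients along the path. The following standard fact is proved in Appendix A.

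**Lemma 1 (Random Coding)** *Let the coefficients be independent and uniform. If $r$ edge-disjoint paths ending at $d$ have $\ell$ edges in total, then the transfer vectors of their first edges are linearly independent with probability at least $p^{\ell-r}$.*

## 3 Proving Correctness Using a Fixed Cut

**Proposition 2 (Correctness; Wang and Lin [1])** *For every acyclic network as in Section 2.1, every finite field $\mathbb F$ and every $n\ge k$, the algorithm returns a minimum cut with probability at least*
$$p^{|E|}+|E|\,p^{|E|}-|E|. \tag{5}$$
*In particular, for a fixed network this probability tends to one as $|\mathbb F|\to\infty$.*

For $\mathbb F=\mathrm{GF}(2^b)$ we have $p=1-2^{-b}$, and (5) is exactly the bound (8) of [1].

*Proof:* We first fix a cut and define the feedback $\hat q$ obtained by suppressing exactly its edges. We then show that, with the required probability, exactly these edges pass the inner-product test.

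Among the node sets $W$ with $d\in W$, $s\notin W$ and $|\mathrm{In}(W)|=k$, take one that is minimal under inclusion. Then $C=\mathrm{In}(W)$ is a minimum cut, and
$$|\mathrm{In}(U)|\ge k+1\qquad\text{whenever } d\in U\subsetneq W. \tag{6}$$
Let $E_W$ be the set of edges with both ends in $W$. Let $H$ be the subgraph formed by $C\cup E_W$, that is, by the edges whose head is in $W$. With $x_e$ denoting the transfer vectors *of $H$*, define
$$\hat q_e=\begin{cases}x_e^{\mathrm T}Q&\text{if } e\in C\cup E_W,\\ 0&\text{otherwise.}\end{cases}$$
Then $\hat q_e=q_e$ on $\mathrm{In}(d)$, and every other edge satisfies
$$\hat q_e=\sum_{f:\ e\to f,\ \ f\notin C}\gamma_{fe}\,\hat q_f. \tag{7}$$
Indeed, if the head of $e$ is in $W$, this follows from (4) in $H$. Otherwise every $f$ in the sum also has its head outside $W$, and both sides vanish.

Next, expand the rows of $M$ by applying (1) repeatedly to edges of $E_W$. Every predecessor of such an edge lies in $H$, so the expansion runs backward along the paths of $H$ and ends on $C$. It gives
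$$M=\sum_{c\in C}x_c\,m_c. \tag{8}$$

**Step 1: $\operatorname{rank}M=k$ with probability at least $p^{|E|}$.**

By (8), the rank is at most $k$. Add to $G$ edges $a_1,\dots,a_k$ from a new node into $s$. For $f\in\mathrm{Out}(s)$, let $\gamma_{fa_i}$ be the $i$-th coordinate of $m_f$, which exists because $k\le n$. Expanding (1) along paths shows that the $i$-th column of $M$ is the transfer vector of $a_i$ in this enlarged graph. By Menger's theorem, $a_1,\dots,a_k$ begin $k$ edge-disjoint paths to $d$. These have at most $|E|+k$ edges in total, so Lemma 1 gives the claim.

**Step 2: If $\operatorname{rank}M=k$, then $m_c\hat q_c^{\mathrm T}=1$ for all $c\in C$.**

Let $M_C$ and $Q_C$ have rows $m_c$ and $\hat q_c$, $c\in C$. By (8), $Q^{\mathrm T}M=Q_C^{\mathrm T}M_C$. Hence (2) becomes
$$\begin{pmatrix}Q_C\\ Q_*\end{pmatrix}^{\mathrm T}\begin{pmatrix}M_C\\ M_*\end{pmatrix}=I_n.$$
Both stacked matrices have $k+(n-k)$ rows and are therefore square. Thus the product in the opposite order is also $I_n$. Its first $k$ diagonal entries are the numbers $m_c\hat q_c^{\mathrm T}$.

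**Step 3: Each $e\in E_W$ has $m_e\hat q_e^{\mathrm T}\ne1$ with probability at least $p^{|E|}$.**

The $k+1$ edges of $C\cup\{e\}$ begin edge-disjoint paths to $d$ in $H$. To see this, move their tails to $s$, obtaining a graph on $W\cup\{s\}$. Now $W$ has $k+1$ entering edges. A proper subset of $W$ containing $d$ loses no entering edge, so by (6) it has at least $k+1$. Menger's theorem gives $k+1$ edge-disjoint paths, one beginning with each moved edge. Restoring the tails turns them into paths of $H$.

By Lemma 1, with probability at least $p^{|E|-1}$ the vector $x_e$ lies outside the span of $\{x_c:c\in C\}$. By (8), it then lies outside the column space of $M$. Condition on any such outcome of Line 1, and on $M_*$. Choose a column vector $h$ with
$$h^{\mathrm T}M=0,\qquad h^{\mathrm T}x_e=1.$$
For every row vector $y\in\mathbb F^n$, the map $(Q,Q_*)\mapsto(Q+hy,\,Q_*)$ permutes the solutions of (2) and adds $y$ to $\hat q_e=x_e^{\mathrm T}Q$. Hence $\hat q_e$ is conditionally uniform on $\mathbb F^n$, while $m_e$ is fixed. It follows that $m_e\hat q_e^{\mathrm T}\ne1$ with conditional probability at least $p$, which proves the claim.

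**Step 4: The algorithm computes $\hat q$.**

Edges outside $H$ have $m_e\hat q_e^{\mathrm T}=0$. By Steps 1–3 and the union bound, the event
$$\{e\in E: m_e\hat q_e^{\mathrm T}=1\}=C \tag{9}$$
has probability at least $1-(1+|E_W|)(1-p^{|E|})$, which is at least (5).

Assume (9). We have $q_e=\hat q_e$ on $\mathrm{In}(d)$. For any other edge $e$, if $q_f=\hat q_f$ for all successors $f$ of $e$, then (9) makes the sums (3) and (7) identical. By induction in reverse topological order, $q_e=\hat q_e$ on every edge, and the algorithm returns $C$. *Q.E.D.*

## 4 Discussions

In this section, we explain why two features of the model are needed, and how the result enters resource allocation.

### 4.1 The Generation Size

Let $G$ consist of two parallel edges from $s$ to $d$, and let $n=1<k$. If $M=0$, the output is empty. Otherwise (2) says that the two inner products sum to one, so they cannot both equal one. The algorithm therefore never returns a cut.

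### 4.2 The Randomness of the Left Inverse

Let $G$ consist of one edge from $s$ to a node $u$ and two parallel edges from $u$ to $d$, with $n=1$. Suppose that all three forward vectors equal $1$. Then $Q=(1,0)^{\mathrm T}$ solves (2). With this choice the output is one of the two parallel edges, which is not a cut and whose deletion does not reduce the rank.

Thus the implication from passing the test to a loss of rank (Property 2 in [1]) must be understood probabilistically. Step 3 includes this source of error in the bound (5).

### 4.3 Resource Allocation

The convergence result for subgradient ascent [1, Proposition 3] assumes that the min-cut algorithm succeeds with probability at least $1-\delta$ in each session. Since $1-p^{|E|}\le|E|/|\mathbb F|$, Proposition 2 supplies $\delta=|E|(|E|+1)/|\mathbb F|$ for a session with $|E|$ unit-capacity edges and $n\ge k$. We have not changed the algorithm, so its linear communication time [1, Proposition 1] is unaffected.

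## 5 Conclusion

We have proved the Wang–Lin correctness theorem, with its original probability bound, for acyclic networks and every generation size at least the min-cut value. The proof suppresses feedback on a minimum cut with a minimal destination side. For a typical forward code over a large field, the feedback is then uniform on each edge inside that side, dual to the forward vectors on the cut, and zero elsewhere. The inner-product test singles out the second case.

## A The Random-Coding Bound

*Proof of Lemma 1:* Place a pointer on the last edge of each path. The $r$ pointed vectors are distinct unit vectors and hence independent. Process the edges outside $\mathrm{In}(d)$ in reverse topological order, revealing the coefficients in (4) when the turn of $e$ comes. If $e$ lies on one of the paths, the pointer of that path is on its next edge $f$, and we move it to $e$.

Suppose that the pointed vectors are independent before this move. Let $S$ be the span of the other $r-1$, so that $x_f\notin S$. Condition on all earlier coefficients and on all coefficients in (4) except $\gamma_{fe}$. Then $x_e=\gamma_{fe}x_f+w$ with $w$ fixed, and at most one value of $\gamma_{fe}$ puts $x_e$ in $S$. Each move thus preserves independence with conditional probability at least $p$. After $\ell-r$ moves, the pointers are on the first edges. *Q.E.D.*
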